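# ON-LINE Q-LEARNING UNDER ARBITRARY EXPLORATION: A GRID-SIZE GAP FOR DETERMINISTIC PLANTS NEAR AN EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $N(\delta)$ be the least number of state cells of mesh $\delta$ on which on-line Q-Learning converges for every Lipschitz reward and every exploration that tries all table entries infinitely often. Each cell may have its own $\delta$-dense list of decisions. This number is studied for deterministic analytic plants of dimension $d$ near a stable, linearly controllable equilibrium, under a constant rank condition which is automatic for one input. If the plant is feedback linearizable, $N(\delta)$ is of order $\delta^{-d}$. Otherwise it is at least of order $\delta^{-d-1/2}$, and at least of order $\delta^{-d-1}$ for one input. Quadratic plants attain the first exponent for every $d\ge4$ and the second for every $d\ge2$. If there are fewer inputs than states and the nonlinear Taylor coefficients are random, then almost surely no fine grid has the required property.

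**Keywords:** Q-Learning, discretization, perceptual aliasing, lower bounds, feedback linearization, incidence geometry.

## 1. INTRODUCTION

The convergence theorem of Watkins (1989) allows any exploration of a finite problem, provided that every table entry is updated enough. Jiang, Gao, Wu and Cybenko (1999) carried this theorem over to discretized continuous problems in the off-line case, where a simulator is restarted at grid points. They left open whether the on-line algorithm converges, since there one cell stands for many real states.

Later positive answers restrict either the exploration or the problem. Singh *et al.* (1994) and, for general spaces, Kara *et al.* (2023) prove convergence under a fixed randomized exploration that makes the state ergodic. Li *et al.* (2006) and Majeed and Hutter (2018) assume that the optimal Q values are constant on cells. Examples of oscillation for related algorithms go back to Gordon (1996). These results do not say whether a well designed grid restores Watkins' guarantee, or how large such a grid must be.

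This paper treats that question for deterministic analytic plants near an equilibrium, under the assumptions P.1-P.2 of Section 3. The guarantee can be restored with the off-line number of cells, $O(\delta^{-d})$, if and only if the plant is static feedback linearizable. Every other plant costs an additional factor of at least $\delta^{-1/2}$, or $\delta^{-1}$ when there is one input, and neither factor can be increased in general. The lower bounds use one fixed reward. They hold for cells of any shape and for all history-dependent learning rates with divergent sums.

Several ingredients have predecessors. Lattices and finite quotients for linear, chained and flat systems were constructed by Bicchi *et al.* (2002), Tabuada and Pappas (2003) and Tabuada (2004). The first two constructions in Theorem 6 are of that type. The reduction in Theorem 5 follows the geometric linearization criteria of Grizzle (1986) and Jakubczyk (1987). Counting close pairs of points is a standard device of incidence geometry (see Solymosi and Vu, 2004). The third construction adapts the classical lattice example for the theorem of Szemerédi and Trotter (1983). The contribution here is the converse: convergence forces a finite invariant set, and an invariant set of optimal size forces linearizability, with a sharp gap.

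## 2. CONTROL PROBLEM AND ON-LINE Q-LEARNING

Consider the plant

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in S\subset\mathbb R^d,\quad u_k\in U\subset\mathbb R^m, \tag{1}$$

where $S$ and $U$ are compact. The reward $g(x,u)$ is Lipschitz, the discount factor is $\gamma\in(0,1)$, and $Q^*$ denotes the optimal Q function.

A *discretization* consists of a partition $S_1,\dots,S_n$ of $S$, points $x^i\in S_i$, and finite nonempty decision lists $H_i\subset U$. This includes the lists $U(x^i)\cap H$ of Jiang *et al.* A *run* is a trajectory of (1) with $u_k\in H_{i_k}$, where $i_k$ is the index of the cell containing $x_k$. The run is *complete* if it uses every pair $(i,u)$, $u\in H_i$, infinitely often.

On-line Q-Learning starts from $Q_0=0$ and changes one entry at each stage:

$$Q_{k+1}(i_k,u_k)=(1-\alpha_k)Q_k(i_k,u_k)+\alpha_k\left[g(x_k,u_k)+\gamma V_k(i_{k+1})\right], \tag{2}$$

where $V_k(i)=\max_{u\in H_i}Q_k(i,u)$. Throughout the paper the learning rates follow an arbitrary fixed rule with the following property.

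**A.1:** $\alpha_k\in[0,1]$ is a function of $x_0,u_0,\dots,u_k$. On every run, the rates applied to any pair that is used infinitely often have an infinite sum.

One such rule applies the rate $1/(j+1)$ at the $j$-th use of a pair. On complete runs it satisfies all of Watkins' conditions.

The following contraction estimate is standard (compare Tsitsiklis and Van Roy, 1996).

**Theorem 1:** Let $Q^\circ$ be a table and $V^\circ(i)=\max_uQ^\circ(i,u)$. If on a complete run

$$\limsup_k\left|g(x_k,u_k)+\gamma V^\circ(i_{k+1})-Q^\circ(i_k,u_k)\right|\le\eta,$$

then $\limsup_k\max|Q_k-Q^\circ|\le\eta/(1-\gamma)$.

**Proof:** The tables are bounded by $\max|g|/(1-\gamma)$, so $\Delta=\limsup_k\max|Q_k-Q^\circ|$ is finite. For every $\eta'>\eta$, all late targets in (2) lie within $\gamma\Delta+\eta'$ of the corresponding entry of $Q^\circ$. By A.1 the weight of the earlier targets in each entry tends to zero. Hence $\Delta\le\gamma\Delta+\eta$. **Q.E.D.**

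The limit $\tilde Q^*$ of off-line Q-Learning is the solution of

$$\tilde Q^*(i,u)=g(x^i,u)+\gamma\max_{u'\in H_j}\tilde Q^*(j,u'),\qquad\text{where } f(x^i,u)\in S_j. \tag{3}$$

## 3. DISCRETIZATION PROCEDURE

The plant is subject to two assumptions.

**P.1:** $f$ is real-analytic near the origin and $f(0,0)=0$. Its linearization $(A,B)$ is controllable, and $A$ has spectral radius less than one.

**P.2:** For each $k\ge1$, the rank of $\partial x_k/\partial(u_0,\dots,u_{k-1})$ is constant for $(x_0,u_0,\dots,u_{k-1})$ near the origin.

Stability can always be arranged by a preliminary linear feedback. P.2 holds whenever $[B,\dots,A^{k-1}B]$ has the maximal rank $\min(km,d)$ for all $k$. In particular it follows from P.1 when $m=1$.

A *feedback transformation* is a local analytic diffeomorphism $(x,u)\mapsto(\Phi(x),\Psi(x,u))$ that fixes the origin. The plant is *linearizable* if some feedback transformation makes it linear.

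Write $|\cdot|$ for the maximum norm and $B_r$ for its closed ball of radius $r$ about the origin. Let $U=[-\rho,\rho]^m$, where $\rho\in(0,1)$ is fixed and sufficiently small in terms of $f$. Let $S$ be the closure of the set of states reachable from $0$. By P.1, $S$ is a compact invariant neighbourhood of $0$ of diameter $O(\rho)$. There are also a norm $\|\cdot\|$ and constants $\lambda<1$ and $L$ such that on $S\times U$

$$\|f(x,u)-f(x',u')\|\le\lambda\|x-x'\|+L|u-u'|. \tag{4}$$

Thus the compactness and Lipschitz assumptions of Jiang *et al.* hold.

Positive constants $c,C$ may change from line to line. They never depend on the mesh, the discretization or the learning rule. Define

$$d_s=\max_i\sup_{x\in S_i}\|x-x^i\|,\qquad d_a=\max_i\max_{u\in U}\min_{u'\in H_i}|u-u'|.$$

A discretization is *connected* if every cell can be reached from every state. It is *valid* if it is connected and $Q_k$ converges on every complete run, for every Lipschitz reward. The quantity of interest is

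$$N(\delta)=\min\{n:\ \text{some valid discretization with $n$ cells has } d_s,d_a\le\delta\},$$

with $\min\emptyset=\infty$.

The runs from a given initial state form a compact space in the product topology of decision sequences. A set of runs is *residual* if it contains a countable intersection of dense open sets, and *meagre* if its complement is residual. For a connected discretization the complete runs are residual. The *oscillation* of a run is

$$\operatorname{osc}=\max_{i,u}\Big(\limsup_kQ_k(i,u)-\liminf_kQ_k(i,u)\Big).$$

All lower bounds use the following reward. Call the decisions in $\frac34U$ *neutral*, and fix disjoint closed cubes $W_1,\dots,W_d\subset U\setminus\frac34U$ of positive size. Let $\chi_\ell\ge0$ be smooth, equal to one on $W_\ell$, and zero on $\frac34U$ and on the other cubes. Put

$$g_0(x,u)=\sum_{\ell=1}^d\chi_\ell(u)\,(x(\ell)-b), \tag{5}$$

where $x(\ell)$ is the $\ell$-th coordinate of $x$ and $b=\max_S|x|$. Then $g_0\le0$.

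Finally, a finite nonempty set $G\subset S$ is called *$(\delta,\varepsilon)$-closed* if for every $x\in G$ and $u\in\frac12U$ there is $u'\in U$ with

$$|u'-u|\le\delta,\qquad\operatorname{dist}(f(x,u'),G)\le\varepsilon. \tag{6}$$

For such a set, (4) gives

$$\operatorname{dist}(f(y,u),G)\le\lambda\operatorname{dist}(y,G)+L\delta+\varepsilon,\qquad y\in S,\ u\in\tfrac12U.$$

Apply this first with $y=0$, $u=0$, and then inductively. It follows that

$$\operatorname{dist}(y,G)\le\frac{L\delta+\varepsilon}{1-\lambda} \tag{7}$$

for every $y$ reachable from $0$ with decisions in $\frac12U$. By controllability these states include a fixed ball about $0$. If (6) holds for all $u\in U$, then (7) holds on all of $S$.

## 4. CONVERGENCE ANALYSIS

The first two theorems relate convergence to finite invariant sets.

**Theorem 2:** Assume P.1. Let $\Lambda\subset S$ be finite and nonempty. Suppose that each $x\in\Lambda$ has a finite list $H(x)\subset U$, $\eta$-dense in $U$, with $f(x,H(x))\subset\Lambda$. Then there is a valid discretization with $n\le\#\Lambda$ and $d_s,d_a\le C\eta$. On each of its complete runs, $Q_k\to\tilde Q^*$.

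**Proof:** Let $G=\{x^1,\dots,x^n\}$ be a minimal nonempty subset of $\Lambda$ that is invariant under the lists. By minimality, each of its points can be reached from each other. Take $H_i=H(x^i)$, and assign every state to a nearest point of $G$ in the norm $\|\cdot\|$. Then $d_a\le\eta$, and $d_s\le C\eta$ by (7).

On any run,

$$\operatorname{dist}(x_{k+1},G)\le\|x_{k+1}-f(x^{i_k},u_k)\|\le\lambda\operatorname{dist}(x_k,G).$$

Hence $x_k-x^{i_k}\to0$. Once the middle term is less than half the least distance between points of $G$, one has $x^{i_{k+1}}=f(x^{i_k},u_k)$. This happens after a bounded number of stages, so the discretization is connected. By (3), Theorem 1 now applies with $Q^\circ=\tilde Q^*$ and $\eta=0$. **Q.E.D.**

**Theorem 3:** Assume P.1 and use the reward $g_0$. Let $\delta$ be sufficiently small. Fix any initial state and any discretization with $n$ cells and $d_a\le\delta$.

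(i) If the set of runs with $\operatorname{osc}<\varepsilon$ is not meagre, there is a $(\delta,C\varepsilon)$-closed set with at most $n$ points.

(ii) If the set of runs on which $Q_k$ converges is not meagre, there is a $(\delta,0)$-closed set with at most $n$ points.

(iii) Suppose that decisions are drawn at random, that the conditional probability of each available decision is bounded below by a positive constant, and that the learning rates are bounded below by a positive constant. If $Q_k$ converges with positive probability, the conclusion of (ii) holds.

**Proof:** For small $\delta$, each $H_i$ has two members in each $W_\ell$, and a neutral member within $\delta$ of each point of $\frac12U$. By induction, all entries are nonpositive and the neutral entries are zero. Thus $V_k=0$, and a decision $u_k\in W_\ell$ changes its entry by

$$\alpha_k\left[x_k(\ell)-b-Q_k(i_k,u_k)\right]. \tag{8}$$

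(i) The runs with $\operatorname{osc}<\varepsilon$ are covered by the countably many closed sets

$$\{\max|Q_k-Q_{k_0}|\le\varepsilon\ \text{ for all }k\ge k_0\}.$$

One of these sets has an interior point. Hence there are a finite initial segment and a table $\hat Q$ such that $\max|Q_k-\hat Q|\le\varepsilon$ from the end of that segment on, however it is continued.

For each $i,\ell$ choose distinct $u^+_{i\ell},u^-_{i\ell}\in H_i\cap W_\ell$, named so that $\hat Q(i,u^+_{i\ell})\le\hat Q(i,u^-_{i\ell})$. Call $x\in S_i$ *exposed* if for some $\ell$

$$x(\ell)-b\ge\hat Q(i,u^+_{i\ell})+2\varepsilon\qquad\text{or}\qquad x(\ell)-b\le\hat Q(i,u^-_{i\ell})-2\varepsilon.$$

By (8), in the first case the decision $u^+_{i\ell}$ raises its entry by at least $\alpha_k\varepsilon$. In the second case $u^-_{i\ell}$ lowers its entry by at least $\alpha_k\varepsilon$.

Continue the segment as follows. Whenever an exposed state can be reached by zero or more neutral decisions, go there and apply the corresponding decision. If this could be repeated forever, some entry would be moved infinitely often, always in the same direction. By A.1 it would be unbounded, which is impossible.

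The procedure therefore stops at a state from which neutral decisions reach no exposed state. Let $E$ be the set of states that they do reach. For $x\in E\cap S_i$ and every $\ell$,

$$\hat Q(i,u^-_{i\ell})-2\varepsilon<x(\ell)-b<\hat Q(i,u^+_{i\ell})+2\varepsilon.$$

So $E\cap S_i$ has diameter at most $4\varepsilon$ in the maximum norm. Choose one point from each nonempty $E\cap S_i$. Since $E$ is invariant under the neutral members of the lists, these points form a $(\delta,C\varepsilon)$-closed set.

(ii) Apply (i) with $\varepsilon\to0$. List the resulting sets as $n$-tuples, with repetitions if needed, and take a convergent subsequence in $S^n$. By compactness of $U$ and continuity of $f$, the limit satisfies (6) with $\varepsilon=0$.

(iii) By the conditional Borel-Cantelli lemma, the following holds almost surely for all $i$, all $u\in H_i$ and all rational open boxes $I$: if $x_k\in S_i\cap I$ infinitely often, then this also happens infinitely often with $u_k=u$.

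Take such a run on which $Q_k$ converges. The bracket in (8) then tends to zero. Hence the visits to any infinitely visited cell $S_i$ have a single accumulation point $p_i\in S$. Each $u\in H_i$ is used infinitely often, and infinitely many of these uses lead to one and the same cell $S_j$. Therefore $f(p_i,u)=p_j$, and the points $p_i$ form the required set. **Q.E.D.**

It remains to estimate the size of closed sets. This part of the argument is local and does not use stability. Call an analytic germ $f$ with $f(0,0)=0$ *regular* if its linearization is controllable and P.2 holds. For $0\le\varepsilon\le\delta$, call a finite set $G\subset\mathbb R^d$ an *$(r,\delta,\varepsilon)$-net* for $f$ if, in the maximum norm,

* every point of $B_r$ is within $\delta$ of $G$;
* for every $x\in G\cap B_r$ and $|u|\le r$, some $u'$ satisfies (6).

By (7), a $(\delta,\varepsilon)$-closed set with $\varepsilon\le\delta$ is an $(r,C\delta,C\varepsilon)$-net for a fixed $r>0$. Feedback transformations preserve regularity. They are locally bi-Lipschitz, so for small $\delta$ they turn an $(r,\delta,\varepsilon)$-net into an $(r',C\delta,C\varepsilon)$-net with no more points.

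Let $\mu\ge1$ be the rank of $\partial_uf$. Order the state coordinates so that the last $\mu$ components of $f$ have independent $u$-derivatives. Use these components, completed by $m-\mu$ of the old decision variables, as new decision variables. Since the rank is constant, $f$ does not depend on the completing variables, and they can be dropped. This gives the *graph form*

$$f(x,v)=(h(x,v),v),\qquad v\in\mathbb R^\mu. \tag{9}$$

If $\mu=d$, this plant is linear. Otherwise $\partial_xh$ is surjective near the origin, because controllability implies that $[A,B]$ has rank $d$.

Call $(x,v)$ a *twist point* if there are vectors $\xi,e$ with

$$\partial_xh(x,v)\,\xi=0,\qquad\partial_x\partial_vh(x,v)(\xi,e)\ne0.$$

Near such a point, the one-step reachable manifolds through a common state have different tangent planes.

**Theorem 4:** Let $f$ be regular and in graph form, and suppose that every neighbourhood of the origin contains a twist point. Fix a sufficiently small $r>0$. Then for all small $\delta$, every $(r,\delta,\varepsilon)$-net $G$ satisfies

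$$\#G\ge c\,\delta^{-d}(\delta+\varepsilon/\delta)^{-1/2}. \tag{10}$$

If there is one input and $\varepsilon=0$, then

$$\#G\ge c\,\delta^{-d-1}. \tag{11}$$

**Proof:** By (6) and (9), for every $x\in G\cap B_r$ and $|v|\le r$ there is $(w',v')\in G$ with

$$|v'-v|\le2\delta,\qquad|w'-h(x,v')|\le C\varepsilon. \tag{12}$$

Take a twist point with $|x^\circ|,|v^\circ|<r$, and put $y^\circ=f(x^\circ,v^\circ)$. The implicit function theorem gives a smooth map $X(t,y)$, defined for $|t|\le\tau$ and $y=(w,v)$ near $y^\circ$, such that

$$f(X(t,y),v)=y,\qquad X(0,y^\circ)=x^\circ,\qquad\partial_tX(0,y^\circ)=\xi.$$

Put $T(t,y)=\partial_vh(X(t,y),v)$. The twist condition says that $\partial_tT(0,y^\circ)e\ne0$. After shrinking the domain of $X$, there is therefore $\kappa>0$ such that

$$|(T(t,y)-T(s,y))e'|\ge c|t-s|\qquad\text{whenever }|e'-e|\le\kappa. \tag{13}$$

Fix $y$ and let $D=4/\kappa$. For each $t$, choose a point of $G$ within $\delta$ of $X(t,y)$. Apply (12) to it with the decisions $v$ and $v+D\delta e$. This gives points $(w_t,v_t)$ and $(w'_t,v'_t)$ of $G$, both within $C\delta$ of $y$, for which

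$$v'_t-v_t=D\delta e_t,\qquad|e_t-e|\le\kappa,$$

$$w'_t-w_t=D\delta\,T(t,y)e_t+O(\delta^2+\varepsilon).$$

If $s$ and $t$ give the same ordered pair, then $e_s=e_t$, and (13) yields $|t-s|\le C(\delta+\varepsilon/\delta)$. So there are at least $c(\delta+\varepsilon/\delta)^{-1}$ different pairs. Consequently $G$ has at least $c(\delta+\varepsilon/\delta)^{-1/2}$ points within $C\delta$ of $y$. Summing over $c\delta^{-d}$ disjoint balls near $y^\circ$ proves (10).

Now let there be one input, and let $\varepsilon=0$. The same count will be iterated around a periodic orbit.

*Step 1: local counts.* Let $(A,B)$ be the linearization of (9). Choose a row $F$ such that $A+BF$ is nilpotent, and a norm with $\|A+BF\|_*\le\frac14$. Decrease $r$ so that for $|x|,|x'|,|v|\le r$,

$$\|f(x',v+F(x'-x))-f(x,v)\|_*\le\tfrac12\|x'-x\|_*. \tag{14}$$

Let $\nu(y)$ be the number of points of $G$ within $\|\cdot\|_*$-distance $R\delta$ of $y$. Here $R$ is a large constant, so that $\nu\ge1$ on $B_r$. For a set $O$ put $M(O)=\delta\inf_O\nu$.

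*Step 2: one transition.* Let $(x^\circ,v^\circ)$ be any twist point with $|x^\circ|,|v^\circ|<r$, and let $O$ be any neighbourhood of $x^\circ$. It will be shown that $y^\circ$ has a neighbourhood $O'$, independent of $G$ and $\delta$, such that for small $\delta$

$$M(O')^2\ge c\,M(O). \tag{15}$$

The kernel of $\partial_xh$ is now one-dimensional. Hence twist means exactly that $\partial_x(h,\partial_vh)$ is injective. It follows that the maps

$$x\mapsto\Big(h(x,v'),\ \frac{h(x,v'')-h(x,v')}{v''-v'}\Big),\qquad v'\ne v''\text{ near }v^\circ,$$

are injective on one fixed ball about $x^\circ$, since their derivatives are uniformly close to a fixed injective matrix. In other words, the pair $f(x,v'),f(x,v'')$ determines $x$ within that ball. Choose $\tau$ and $O'$ so that $X(t,y)$ lies in $O$ and well inside the ball for $|t|\le\tau$ and $y\in O'$.

Fix $y=(w,v)\in O'$. Since $\partial_tX$ is close to $\xi\neq0$, the curve $X(\cdot,y)$ contains the centres of $c/\delta$ disjoint balls of radius $R\delta$. Together they contain at least $c\delta^{-1}\inf_O\nu$ points of $G$.

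Let $x$ be one of these points, in the ball about $X(t,y)$, and put $\bar v=v+F(x-X(t,y))$. Apply (6) with the decisions $\bar v$ and $\bar v+3\delta$. This gives $v'\ne v''$, both within $4\delta$ of $\bar v$, with $f(x,v'),f(x,v'')\in G$. By (14), both points lie within $(R/2+C_0)\delta$ of $y$, where $C_0$ depends only on $f$ and the norm. Take $R\ge2C_0$. Different points $x$ give different pairs, so $\nu(y)^2\ge c\delta^{-1}\inf_O\nu$. This is (15).

*Step 3: a periodic orbit of twist points.* The twist set is nonempty and is the set where an analytic matrix has full rank. It is therefore open and dense near the origin.

Put $v_k=Fx_k+u_k$. For small $(u_0,\dots,u_d)$, the implicit function theorem gives a small orbit of period $d+1$. To first order,

$$x_k=\sum_{s=0}^{d-1}(A+BF)^sB\,u_{k-1-s},$$

with indices taken modulo $d+1$. By controllability, each map $(u_0,\dots,u_d)\mapsto(x_k,v_k)$ is a local diffeomorphism. So there is an arbitrarily small periodic orbit consisting of twist points.

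Keep its initial state $x_0$ fixed and vary the decisions. By controllability, the endpoint $x_{d+1}$ covers a neighbourhood of $x_0$. Hence $x_0$ has a compact neighbourhood $O\subset B_r$ each point $y$ of which is reached from $x_0$ in $d+1$ steps through twist points with $|x_k|,|v_k|<r$.

*Step 4: conclusion.* Apply (15) along these $d+1$ steps, starting with $O$. This gives a neighbourhood $O_y$ of $y$ with

$$M(O_y)\ge c_yM(O)^\theta,\qquad\theta=2^{-d-1}.$$

Finitely many $O_y$ cover $O$, so $M(O)\ge cM(O)^\theta$ for small $\delta$. Since $M(O)>0$, it follows that $M(O)\ge c$. Thus $\nu\ge c/\delta$ on $O$, and summing over $c\delta^{-d}$ disjoint balls proves (11). **Q.E.D.**

**Theorem 5:** Let $f$ be regular and not linearizable, and fix a sufficiently small $r>0$. Then for all small $\delta$ its $(r,\delta,\varepsilon)$-nets satisfy (10). If $m=1$ and $\varepsilon=0$, they satisfy (11).

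**Proof:** Use induction on $d$. Put $f$ in graph form. Then $\mu<d$, so there is nothing to prove for $d=1$. By Theorem 4 it may be assumed that some neighbourhood of the origin contains no twist point.

The fibres of the submersion $f$ have tangent vectors $(\xi,0)$ with $\partial_xh\,\xi=0$. Hence $\partial_vh$ is locally constant on them, and $\partial_vh(x,v)=P(h(x,v),v)$ for an analytic $P$. Thus $t\mapsto h(x,tv)$ solves $\dot w=P(w,tv)v$.

Let $\Theta(y,v)$ be the value at time one of the solution starting at $y$. Then

$$h(x,v)=\Theta(h(x,0),v),\qquad\Theta(y,0)=y.$$

So $(y,z)\mapsto(\Theta(y,z),z)$ defines new state coordinates, in which

$$f(x,v)=(\varphi(x),v),\qquad x=(y,z)\in\mathbb R^{d-\mu}\times\mathbb R^\mu, \tag{16}$$

with $\varphi$ a submersion. Regard $\varphi(y,z)$ as a plant with state $y$ and decision $z$.

The state of (16) after $k+1$ steps consists of $v_k$ and the state of $\varphi$ after $k$ steps from $\varphi(x_0)$ under $v_0,\dots,v_{k-1}$. The corresponding ranks therefore differ by $\mu$. Since $\varphi(x_0)$ covers a neighbourhood of $0$, the plant $\varphi$ is regular.

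It is also not linearizable. Indeed, if $(\Phi(y),\Psi(y,z))$ linearized $\varphi$, then this pair as the state and $\Psi(\varphi(x),v)$ as the decision would linearize $f$.

It remains to show that the bounds for $\varphi$ imply those for $f$. Let $G$ be an $(r,\delta,\varepsilon)$-net for (16). Let $G'$ be a maximal subset of $\varphi(G\cap B_r)$ with mutual distances greater than $2\varepsilon$. For $y\in G'$ and $|z|\le r$, condition (6) gives $(y',z')\in G$ with

$$|y'-y|\le\varepsilon,\qquad|z'-z|\le2\delta. \tag{17}$$

Each $y\in G'$ thus accounts for at least $c\delta^{-\mu}$ points of $G$, and different $y$ account for disjoint sets. Hence

$$\#G\ge c\,\delta^{-\mu}\,\#G'. \tag{18}$$

Since $\varphi$ is a submersion, $G'$ is $C\delta$-dense in a fixed ball about $0$. If $|y|,|z|\le r/2$ in (17), then $\varphi(y',z')$ is within $2\varepsilon$ of $G'$, so $\varphi(y,z')$ is within $C\varepsilon$ of $G'$. Therefore $G'$ is an $(r',C\delta,C\varepsilon)$-net for $\varphi$. If $m=1$, then $\varphi$ also has one input. The induction hypothesis and (18) give both bounds. **Q.E.D.**

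Now consider two quadratic plants, with state $x=(z_1,\dots,z_d)$ and with the next state marked by $+$. The first has $d\ge2$ and one input $u$:

$$z_1^+=z_1+z_2+z_2z_3,\qquad z_\ell^+=z_{\ell+1}\quad(2\le\ell\le d). \tag{19}$$

Here $z_{d+1}$ stands for $u+Fx$. The linear part is controllable, and $F$ is chosen to make it nilpotent.

The second has $d\ge4$ and three inputs $u=(v_1,v_2,v_3)$:

$$z_1^+=v_1,\quad z_2^+=z_3+z_4v_1,\quad z_3^+=v_2,\quad z_\ell^+=z_{\ell+1}\quad(4\le\ell\le d). \tag{20}$$

Here $z_{d+1}$ stands for $v_3$. Its matrix $A$ is nilpotent. The ranks in P.2 are $3$ for $k=1$ and $3+\min(k,d-3)$ for $k\ge2$. Thus both plants satisfy P.1-P.2.

**Theorem 6:** For small $\delta$, $N(\delta)\le C\delta^{-d}$ for every linearizable plant satisfying P.1. Moreover $N(\delta)\le C\delta^{-d-1}$ for (19), and $N(\delta)\le C\delta^{-d-1/2}$ for (20).

**Proof:** Let $q$ be a large integer. In each case a set $\Lambda\subset S$ containing $0$ is given, together with $C/q$-dense lists under which it is invariant. Theorem 2, with $q$ of order $1/\delta$, then gives the bound.

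*Linearizable plants.* By the normal form of Brunovský (1970), the transformation $(\Phi,\Psi)$ can be chosen so that the matrices of the linear plant have entries $0$ and $1$. Since $\rho$ is small, $S\times U$ lies in its domain. Take

$$\Lambda=\{x\in S:\Phi(x)\in q^{-1}\mathbb Z^d\},\qquad H(x)=\{u\in U:\Psi(x,u)\in q^{-1}\mathbb Z^m\}.$$

The transformation is bi-Lipschitz and $U$ is a cube, so $\#\Lambda\le Cq^d$ and the lists are $C/q$-dense.

*Plant (19).* Take the states of $S$ with $z_1\in q^{-2}\mathbb Z$ and $z_2,\dots,z_d\in q^{-1}\mathbb Z$. Take the decisions of $U$ with $u+Fx\in q^{-1}\mathbb Z$. This set of states is invariant and has at most $Cq^{d+1}$ points.

*Plant (20).* In each interval $I_j=[j/q,(j+1)/q]$, $-q\le j<q$, choose a fraction of least denominator $s_j$. Let $\mathcal F$ be the set of these fractions, and write $s(a)$ for the denominator of $a$. Take the states of $S$ with

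$$z_1\in\mathcal F,\qquad z_2\in(q\,s(z_1))^{-1}\mathbb Z,\qquad z_3,\dots,z_d\in q^{-1}\mathbb Z.$$

Take the decisions of $U$ with $v_1\in\mathcal F$ and $v_2,v_3\in q^{-1}\mathbb Z$. This set of states is invariant and has at most $Cq^{d-1}\sum_js_j$ points.

The bound $\sum_js_j\le Cq^{3/2}$ is due to Kruyswijk and Meijer (1977), and a short proof follows. Suppose that $s_j>T$ for an integer $T\ge1$. By Dirichlet's theorem, the midpoint of $I_j$ is within $1/(sT)$ of a fraction $p/s$ with $s\le T$. This fraction lies outside $I_j$, so $s<2q/T$. For each such $s$ there are at most $5s$ possible numerators, and each fraction serves at most $4q/(sT)$ midpoints. Hence $\#\{j:s_j>T\}\le40q^2/T^2$, and

$$\sum_js_j\le2q+\sum_{T\ge1}\min(2q,\,40q^2/T^2)\le Cq^{3/2}.$$

**Q.E.D.**

Next fix $(A,B)$ as in P.1 and consider the random plant

$$f(x,u)=Ax+Bu+\sum_{\deg\beta\ge2}a_\beta\,(x,u)^\beta, \tag{21}$$

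where $\beta$ runs over multi-indices and the $a_\beta$ are independent and uniform in $[-1,1]^d$. The series converges in the open unit cube, and $\rho$ is taken so small that this cube contains $S\times U$.

**Theorem 7:** If $m<d$, then almost surely the plant (21) has no $(\delta,0)$-closed set for any sufficiently small $\delta$.

**Proof:** For small $\delta$, such a set gives distinct states $x^1,\dots,x^n$ and, for each $i$, distinct nonzero decisions $u^{i1},\dots,u^{i,d+1}$, all in the open unit cubes. For some index map $\sigma$ they satisfy

$$f(x^i,u^{ij})=x^{\sigma(i,j)}. \tag{22}$$

There are countably many choices of $(n,\sigma)$, so fix one. Condition on the coefficients of degree greater than $n(d+1)+1$.

The remaining monomials interpolate arbitrary values at $n(d+1)$ distinct nonzero points, as is seen by multiplying Lagrange polynomials by the squared Euclidean norm. Therefore (22) defines a submanifold of codimension $n(d+1)d$ in the space of configurations and remaining coefficients.

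The configurations have dimension $nd+n(d+1)m$, which is less than this codimension because $m\le d-1$. So the submanifold has smaller dimension than the coefficient space, and its projection to that space has measure zero. **Q.E.D.**

The main result can now be proved.

**Theorem 8:** Assume A.1, let $S$ and $U$ be as in Section 3, and let $\delta$ be sufficiently small.

(a) If $f$ satisfies P.1 and is linearizable, then $c\delta^{-d}\le N(\delta)\le C\delta^{-d}$.

(b) If $f$ satisfies P.1-P.2 and is not linearizable, then

$$N(\delta)\ge c\,\delta^{-d-1/2},\qquad\text{and}\qquad N(\delta)\ge c\,\delta^{-d-1}\ \text{ if }m=1.$$

On every discretization with $d_a\le\delta$ and fewer cells than the applicable bound, Q-Learning with the reward $g_0$ fails to converge on a residual set of runs from each initial state. Under the conditions of Theorem 3(iii) it almost surely fails to converge.

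(c) For a plant as in (b), let $d_a\le\delta$ and $n\le K\delta^{-d}$, where $1\le K\le c\delta^{-1/2}$. Then with the reward $g_0$, $\operatorname{osc}\ge c\delta/K^2$ on a residual set of runs from each initial state.

(d) The plants (19) and (20) are not linearizable. For them $N(\delta)$ has the exact orders $\delta^{-d-1}$ and $\delta^{-d-1/2}$ respectively.

(e) If $m<d$, then almost surely the plant (21) has $N(\delta)=\infty$ for all small $\delta$.

**Proof:** In a valid discretization the complete runs are residual, so Theorem 3(ii) gives a $(\delta,0)$-closed set with at most $n$ points. By (7), this set is an $(r,C\delta,0)$-net.

(a) The upper bound is in Theorem 6. The lower bound holds because $d_s\le\delta$ and $S$ contains a ball.

(b) By Theorem 5, every $(\delta,0)$-closed set has at least the stated number of points. All assertions now follow from Theorem 3(ii) and (iii).

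(c) Put $\varepsilon=c_2\delta/K^2$ with a small constant $c_2$, and suppose that $\delta\le c_2/K^2$. If the runs with $\operatorname{osc}<\varepsilon$ were not meagre, Theorems 3(i) and 5 would give

$$n\ge c_1\delta^{-d}(\delta+\varepsilon/\delta)^{-1/2}\ge c_1(2c_2)^{-1/2}K\delta^{-d},$$

where $c_1$ does not depend on $c_2$. This is impossible when $2c_2<c_1^2$.

(d) The origin is a twist point of (20), with $\xi$ in the direction of $z_4$ and $e$ in the direction of $v_1$. So its nets satisfy (10).

In (19), take $v=u+Fx$ as the decision. Then $d-2$ reductions of the form (16) lead to the plant

$$(z_1,z_2,v)\mapsto(z_1+z_2+z_2v,\ v).$$

The origin is a twist point of this plant, with $\xi=(1,-1)$. By Theorem 4 and (18), the nets of (19) satisfy (11).

These lower bounds match Theorem 6, and by (a) they exclude linearizability.

(e) This follows from Theorem 7. **Q.E.D.**

## 5. DISCUSSIONS

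Theorem 8 marks the limit of extending the off-line theorem of Jiang *et al.* to on-line learning under their conditions on the learning rates. The obstruction is present even for analytic, noise-free and contracting plants. When such a plant is linearizable, a suitable grid removes perceptual aliasing asymptotically, and the on-line and off-line limits coincide. That grid is built from $f$ and uses cell-dependent decision lists. The lower bounds grant the designer both of these freedoms, together with knowledge of the reward.

The extra cells are not needed for exploration. Under P.1, take the nearest-point cells of a maximal $\delta$-separated subset of $S$, with a $c\delta$-dense decision list. By (4), any trajectory from $0$ can be followed to within $\delta/4$ after a transient. So this discretization is connected, and it has $O(\delta^{-d})$ cells.

What fails is convergence on a fixed grid, while the error still tends to zero with the mesh. By (4), $Q^*$ is Lipschitz. Theorem 1 with $Q^\circ(i,u)=Q^*(x^i,u)$ therefore bounds the limiting error on every complete run by $C(d_s+d_a)$. For a non-linearizable plant satisfying P.1-P.2 and a grid of $O(\delta^{-d})$ cells, Theorem 8(c) shows that a persistent oscillation of the full order $\delta$ occurs for the reward $g_0$. This is a statement about the table, and no loss of the greedy policy is claimed.

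There is no conflict with Kara *et al.* (2023), because a residual set of runs can have probability zero under a fixed random exploration with decreasing rates. With constant rates, Theorem 3(iii) makes the failure almost sure. This covers $\epsilon$-greedy exploration with a fixed $\epsilon>0$.

Two questions remain open. It is not determined here whether the exponent $d+1/2$ can occur with two inputs, or which other finite exponents can occur.
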